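\documentclass{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{remarks}[lemma]{Remarks}

\newcommand{\Au}{\mathbb{A}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Age}{\mathit{Age}}
\newcommand{\Prev}{\mathit{Prev}}
\newcommand{\Ctl}{\mathit{Ctl}}
\newcommand{\Data}{\mathit{Data}}
\newcommand{\Buf}{\mathit{Buf}}
\newcommand{\op}[1]{\textsf{#1}}
\newcommand{\df}[1]{\emph{#1}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{#1.} \emph{#2}\par\smallskip}

\begin{document}

\title[States of a commutative simulation]
{How many states does a commutative simulation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}


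\begin{abstract}
A synchronous network with $q$ states per site can be simulated, site for
site and with the same neighborhoods, by a \df{commutative} network, whose
history does not depend on the order of updating.  The classical ``marching
soldiers'' scheme does this in real time with $3q^{2}$ states.  We show that
for real-time simulation on general networks this number is exactly optimal,
for every $q\ge2$: on a regular tree of large degree, not one state can be
saved.

For nearest-neighbor cellular automata in any fixed dimension, states can be
traded for time.  With slowdown $k$, even the shift needs
$\frac12q^{1+1/k}$ states.  On the other hand, $O(q^{1+O(1/k)})$ states
suffice for every rule if the initial configuration may carry a periodic
auxiliary field.  So $O(q)$ states are attainable without spreading the
computation out in space, and the optimal slowdown for this has order
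$\log q$.  If the rule, the encoding and the decoding must be the same at
all sites, then $O(q)$ states are not attainable at any slowdown, but a
subquadratic number still is: $q^{5/3+o(1)}$ in one dimension.
\end{abstract}

\maketitle

\section{Introduction}

We use the terminology of G\'acs~\cite{Gacs}.  An \df{automaton}
$\Au=(\CC,\St,N,f)$ has a set $\CC$ of sites, a finite set $\St$ of states,
and a transition function $f:\St^{\CC}\to\St^{\CC}$ such that $f(\theta)(x)$
depends only on the restriction of the configuration $\theta$ to a finite
neighborhood $N(x)$.  This dependence is the \df{rule} at $x$; it may vary
with $x$.  We assume that $x\in N(x)$, and that $y\in N(x)$ implies
$x\in N(y)$.  The elements of $N(x)\setminus\{x\}$ are the \df{neighbors} of
$x$.  A \df{synchronous trajectory} is a function $\eta(x,t)$ with
$\eta(\cdot,t+1)=f(\eta(\cdot,t))$ for $t=0,1,\ldots$.

Let $f(\theta,A)$ be the result of updating only the sites of $A$: it equals
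$f(\theta)$ on $A$ and $\theta$ elsewhere.  A site $x$ is \df{free} in
$\theta$ if $f(\theta)(x)\ne\theta(x)$.  The automaton is \df{commutative}
if $f(f(\theta,A),B)=f(\theta,A\cup B)$ whenever $A,B$ are disjoint sets of
sites free in $\theta$.  Equivalently,
\begin{equation}\label{e.comm}
 f(f(\theta,A))(x)=f(\theta)(x)
 \quad\text{whenever $x$ is free in $\theta$ and $x\notin A$.}
\end{equation}
It is proved in~\cite{Gacs} that commutativity is equivalent to the following
two properties together.  Updating some sites never takes away the freedom of
others (\df{monotonicity}), and the sequence of states through which a site
passes does not depend on the order of updates (\df{invariant histories}).

Let $\Au_{1}=(\CC,\St_{1},N,f_{1})$, the \df{guest}, have $q\ge2$ states, and
let $\Au_{2}=(\CC,\St_{2},N,f_{2})$, the \df{host}, have $Q$ states.  We say
that the host \df{simulates} the guest with \df{slowdown} $k$, a positive
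integer, if there are maps $\iota_{x}:\St_{1}\to\St_{2}$ and
$\pi_{x}:\St_{2}\to\St_{1}$ with the following property.  For every guest
configuration $\xi$, the synchronous trajectory $\eta$ of the host with
$\eta(x,0)=\iota_{x}(\xi(x))$ satisfies
\begin{equation}\label{e.sim}
 \pi_{x}(\eta(x,kt))=f_{1}^{t}(\xi)(x)\qquad\text{for all $x,t$.}
\end{equation}
The case $k=1$ is called \df{real time}.  The hosts that we construct are
commutative and change the state of every site in every step of $\eta$.  By
invariance of histories, under any order of updating the state of $x$ after
$kt$ changes then decodes to $f_{1}^{t}(\xi)(x)$.

\begin{example}[Marching soldiers]\label{x.march}
Let each site hold its current guest state, its previous guest state, and the
guest time modulo 3.  A site waits while some neighbor is behind it.
Otherwise it makes a guest step, using the previous states of those neighbors
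that are ahead.  This host is commutative, has $3q^{2}$ states, and simulates
an arbitrary guest in real time \cite[Section~3]{Gacs}.  The scheme goes back
to Nakamura~\cite{Nak}; see also Nehaniv~\cite{Neh}.
\end{example}

As a statement about all networks, this cannot be improved.

\begin{theorem}\label{t.real}
Let $q\ge2$, and let the network be the regular tree of degree
$\Delta\ge3^{7}q^{16}$.  Let the guest be
$f_{1}(\xi)(x)=\sum_{y\in N(x)}\xi(y)\bmod q$.  Then every commutative host
that simulates it in real time has at least $3q^{2}$ states.
\end{theorem}

A remark in~\cite{Gacs} suggests that memory can sometimes be saved by
spending several host steps on one guest step.  We determine how much can be
saved for cellular automata.  By a \df{cellular automaton} we mean an
automaton with $\CC=\ZZ^{d}$, the same rule at all sites, and $N(x)=x+N$,
where
\[
 N=-N,\qquad \{0,\pm e_{1}\}\subseteq N\subseteq\{-1,0,1\}^{d}.
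\]
This includes the von Neumann and Moore neighborhoods.  We write $|x|$ for
the maximum norm.  Call a cellular automaton \df{permutive} if it has the
form
\[
 f_{1}(\xi)(x)=g(\xi(x),\xi(x+e_{1})),
\]
where each $g(a,\cdot)$ is a permutation.  The shift, $g(a,b)=b$, is an
example.

The next lower bound also holds for a weaker notion of simulation.  Say that
a host on $\ZZ^{d}$ simulates the guest with slowdown $k$ and \df{dilation}
$m$, a positive integer, if for some integer $\rho\ge0$ one can assign to
each $\xi$ a synchronous host trajectory $\eta$ in such a way that, for all
$x,t$, the value $f_{1}^{t}(\xi)(x)$ is a function of the states $\eta(y,kt)$
with $|y-mx|\le\rho$.  A simulation in the sense of~\eqref{e.sim} has $m=1$
and $\rho=0$.

\begin{theorem}\label{t.lower}
If a commutative host with $Q$ states and the neighborhoods $x+N$ simulates a
permutive cellular automaton having $q$ states, with slowdown $k$ and
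dilation $m$, then $(2Q)^{m^{d}}\ge q^{1+m/k}$.  In particular, for a
simulation in the sense of~\eqref{e.sim},
\[
 Q\ge\tfrac12\,q^{1+1/k}.
\]
\end{theorem}

\begin{theorem}\label{t.upper}
For each $d$ there is a constant $C$ with the following property.  For all
$q\ge2$ and $k\ge1$, every $q$-state cellular automaton on $\ZZ^{d}$ is
simulated in the sense of~\eqref{e.sim}, with slowdown at most $k$, by a
commutative cellular automaton with
\[
 Q\le C\,q^{1+C/k}.
\]
The host's state set has the form $\St_{1}\times R$, the decoding is the
projection to $\St_{1}$, and $\iota_{x}(a)=(a,\gamma(x))$ for a fixed
periodic $\gamma:\ZZ^{d}\to R$.
\end{theorem}

Thus, for fixed $d$ and $1\le k\le\frac12\log_{2}q$, the number
$\log_{2}(Q/q)$ of extra bits per site needed in the worst case is
$\Theta((\log q)/k)$.  A bounded number of extra bits can be achieved with
slowdown $O(\log q)$, and not with slowdown $o(\log q)$.

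The field $\gamma$ cannot simply be dropped.  Call a simulation \df{uniform}
if the host is a cellular automaton and $\iota_{x},\pi_{x}$ do not depend on
$x$.

\begin{theorem}\label{t.unif}
Fix $d$ and $N$, and let $\nu$ be the number of elements of $N$.
\begin{enumerate}
\item[(a)] For all large $q$ there is a $q$-state cellular automaton whose
uniform simulation by a commutative host, with any slowdown, needs
$Q\ge(q-2)\ln q/\ln\ln q$.
\item[(b)] Every $q$-state cellular automaton has a uniform simulation by a
commutative host with $Q=O(q^{2-1/\nu}(\log q)^{4\nu})$ and slowdown
$O((\log q)^{\nu})$.
\end{enumerate}
\end{theorem}

Several earlier constructions reduce the number $3q^{2}$.  Lee, Adachi, Peper
and Morita~\cite{Lee} use $q^{2}+2q$ states, with slowdown 3.  Peper,
Isokawa, Kouda and Matsui~\cite{Pep} reach $O(q^{3/2})$ in the different
model of self-timed automata, where transitions are triggered by neighbors.
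Baburin, Cook, Gr\"otschla, Plesner and Wattenhofer~\cite{Bab} reach $4q$,
and $3q$ on the line.  They represent each guest site by $2^{d}$ host sites,
so the number of states of a block is still at least quadratic.
Theorem~\ref{t.upper} reaches $O(q)$ with one host site per guest site.

We know of no earlier lower bounds on $Q$ for commutative hosts, beyond the
trivial $Q\ge q$.  The closest work seems to be that of Bridoux, Guillon,
Perrot, Sen\'e and Theyssier~\cite{Bri}, who bound the number of additional
automata needed to simulate a finite parallel network under one prescribed
block-sequential schedule.

\begin{remark}
Three questions are left open.  On $\ZZ^{d}$, our bounds for real time place
the worst-case value of $Q/q^{2}$ only between $\frac12$ and $3$.  The two
parts of Theorem~\ref{t.unif} do not match.  Finally, the lower bounds use
commutativity, and say nothing about non-monotonic hosts with invariant
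histories.
\end{remark}

\section{Real time needs $3q^{2}$ states}

In this section the network and the guest are those of Theorem~\ref{t.real},
and a commutative real-time host is given.  We write $\eta,\eta'$ for the
synchronous host trajectories belonging to the guest configurations
$\xi,\xi'$.  Two facts will be used repeatedly.
\begin{enumerate}
\item[(F1)] If $\dist(x,z)>t$ then $\eta(x,t)$ does not depend on $\xi(z)$.
\item[(F2)] If $\dist(x,z)=t$ then changing $\xi(z)$ alone changes
$\eta(x,t)$.
\end{enumerate}
The first holds by locality.  The second follows from~\eqref{e.sim}: in a
tree there is just one walk of length $t$ from $x$ to $z$, so $\xi(z)$ has
coefficient 1 in $f_{1}^{t}(\xi)(x)$.

We first show that the host must follow the waiting discipline of the
marching soldiers, however it represents its data.

\begin{lemma}\label{l.change}
For all $\xi,x,t$ we have $\eta(x,t+1)\ne\eta(x,t)$.
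\end{lemma}

\begin{proof}
Suppose $\eta(x,t+1)=\eta(x,t)$, and let $y$ be a neighbor of $x$.  Consider
a site at distance $t+2$ from $y$ and $t+3$ from $x$.  Changing $\xi$ there
changes $\eta(y,t+2)$, but none of $\eta(x,t)$, $\eta(x,t+1)$, $\eta(y,t+1)$.
So we may assume that $y$ is free in $\eta(\cdot,t+1)$.

Let $\xi'$ differ from $\xi$ at just one site, which has distance $t+1$ from
$x$ and $t+2$ from $y$.  By (F1) and (F2),
\[
 \eta'(x,t)=\eta(x,t)=\eta(x,t+1)\ne\eta'(x,t+1).
\]
Put $\theta=f_{2}(\eta'(\cdot,t),\CC\setminus\{x\})$.  Since $x$ is free in
$\eta'(\cdot,t)$, equation~\eqref{e.comm} gives
$f_{2}(\theta,\{x\})=\eta'(\cdot,t+1)$.  On $N(y)$, the configuration
$\theta$ agrees with $\eta(\cdot,t+1)$: at $x$ by the displayed equation, and
elsewhere by (F1).  Hence $y$ is free in $\theta$, and by~\eqref{e.comm}
again,
\[
 \eta'(y,t+2)=f_{2}(f_{2}(\theta,\{x\}))(y)=f_{2}(\theta)(y)=\eta(y,t+2).
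\]
This contradicts (F2).
\end{proof}

A \df{view} of $x$ at time $t$ is a pattern $(\eta(y,t_{y}):y\in N(x))$,
where $t_{x}=t$ and the other $t_{y}$ are nonnegative elements of
$\{t-1,t,t+1\}$.  The view is \df{lagging} if some $t_{y}$ is $t-1$.

\begin{lemma}\label{l.view}
Applied to a view of $x$ at time $t$, the host's rule at $x$ gives
$\eta(x,t+1)$ if the view is not lagging, and $\eta(x,t)$ if it is lagging.
\end{lemma}

\begin{proof}
A view that is not lagging is the restriction to $N(x)$ of
$f_{2}(\eta(\cdot,t),A)$ for some $A$ not containing $x$.  So the first
statement follows from Lemma~\ref{l.change} and~\eqref{e.comm}.

Now take a lagging view.  For a neighbor $y$ of $x$, its \df{branch} is its
component in the tree with $x$ removed.  Extend the view to a configuration
$\theta$ that equals $\eta(\cdot,t_{y})$ on the branch of each $y$.  Let $D$
be the union of the branches with $t_{y}=t-1$.  Each site of $D$ sees in
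$\theta$ a view at time $t-1$ that is not lagging.  Therefore
$f_{2}(\theta,D)$ equals $\eta(\cdot,t)$ on $D$, and shows $x$ a view that is
not lagging.

Suppose that $x$ is free in $\theta$.  Then~\eqref{e.comm} gives
\[
 f_{2}(\theta)(x)=f_{2}(f_{2}(\theta,D))(x)=\eta(x,t+1).
\]
Let $\xi'$ differ from $\xi$ at just one site, lying in $D$ at distance $t+1$
from $x$.  By (F1), the view of $x$ in $\eta'$ with the same times $t_{y}$ is
the same pattern.  The same argument shows that the rule maps this pattern to
$\eta'(x,t+1)$.  So $\eta'(x,t+1)=\eta(x,t+1)$, contradicting (F2).
\end{proof}

It does not follow yet that the states used at three consecutive times are
distinct.  A site might resolve an ambiguous state of a neighbor with the
help of some checksum kept in its own state.  We show that a site of large
degree cannot do this for all its neighbors.  The tool is Sperner's
theorem~\cite{Spe}: a family of subsets of an $n$-element set, none of which
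contains another, has at most $\binom{n}{\lfloor n/2\rfloor}$ members.  This
number is at most $2^{n}/\sqrt{n+1}$.

\begin{proof}[Proof of Theorem~\ref{t.real}]
Fix a site $o$ with neighbors $y_{1},\dots,y_{\Delta}$.  For each $i$, choose
a path $z_{i,1}=y_{i},z_{i,2},z_{i,3},z_{i,4}$ leading away from $o$.  Let
$\Omega$ be the set of guest configurations that vanish outside these paths.
An element $\xi$ of $\Omega$ is given by the vectors
$v_{i}(\xi)\in\ZZ_{q}^{4}$ of its values along the paths.

The state $h_{0}=\eta(o,0)$ is the same for all $\xi\in\Omega$.  Choose
states $h_{1},h_{2},h_{3}$ such that a fraction at least $Q^{-3}$ of the
$\xi\in\Omega$ have $\eta(o,t)=h_{t}$ for $t=1,2,3$.  Call these $\xi$
\df{good}.

For $v\in\ZZ_{q}^{4}$, start the branch of $y_{i}$ from the encoding of the
values $v$ on the path and 0 elsewhere.  Run it synchronously, while $o$ is
forced to show $h_{0},h_{1},h_{2}$ at times $0,1,2$.  Let $Y_{i}(t,v)$ be the
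resulting state of $y_{i}$ at time $t\le3$.  The branch communicates with the
rest of the tree only through $o$.  Hence for $\xi\in\Omega$ and $t\le3$,
\begin{equation}\label{e.branch}
 \eta(y_{i},t)=Y_{i}(t,v_{i}(\xi))
 \quad\text{if $\eta(o,u)=h_{u}$ for all $u<t$.}
\end{equation}
Let $\Sigma_{i}^{t}=\{Y_{i}(t,v):v\in\ZZ_{q}^{4}\}$.

\step{1}{For all $i$ and $t=1,2,3$, the set $\Sigma_{i}^{t}$ has at least
$q^{2}$ elements.}

Take a good $\xi$, and vary its values at $z_{i,t}$ and $z_{i,t+1}$ in all
$q^{2}$ ways.  By (F1), this affects neither $\eta(o,u)$ for $u<t$, nor
$\eta(y_{j},t-1)$ for $j\ne i$.  By~\eqref{e.branch}, all variants have
$\eta(y_{i},t)\in\Sigma_{i}^{t}$.

Suppose that two variants have the same $\eta(y_{i},t)$.  Consider the view
of $o$ at time $t-1$ in which $y_{i}$ is at time $t$ and the other neighbors
are at time $t-1$.  It is the same for both variants, so by
Lemma~\ref{l.view} they have the same $\eta(o,t)$.  By (F1) and (F2) applied
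to $o$, they agree at $z_{i,t}$.  By (F2) applied to $y_{i}$, they then also
agree at $z_{i,t+1}$.  This proves Step 1.

\medskip
Assume now that $Q<3q^{2}$.  By Step 1, for each $i$ two of the sets
$\Sigma_{i}^{1},\Sigma_{i}^{2},\Sigma_{i}^{3}$ intersect.  So there are times
$1\le s<t\le3$, a set $I$ of $\ell\ge\Delta/3$ indices, and vectors
$\alpha_{i},\beta_{i}$, not necessarily distinct, with
\begin{equation}\label{e.collide}
 Y_{i}(s,\alpha_{i})=Y_{i}(t,\beta_{i})\qquad(i\in I).
\end{equation}

\step{2}{Let $\emptyset\ne J\subseteq I$.  Suppose that $\xi,\xi'\in\Omega$
have $v_{i}(\xi)=\alpha_{i}$ and $v_{i}(\xi')=\beta_{i}$ for $i\in J$, and
$v_{i}(\xi)=v_{i}(\xi')$ for $i\notin J$.  Then $\xi$ and $\xi'$ are not both
good.}

Suppose that they are, and consider two views of $o$ at time $s+1$.  The
first is taken from $\eta$, with $y_{i}$ at time $s$ for $i\in J$.  The
second is taken from $\eta'$, with $y_{i}$ at time $t\in\{s+1,s+2\}$ for
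$i\in J$.  In both, the other neighbors are at time $s+1$.  Both show
$h_{s+1}$ at $o$, so by~\eqref{e.branch} and~\eqref{e.collide} they are the
same pattern.  But the first is lagging and the second is not.  By
Lemmas~\ref{l.change} and~\ref{l.view}, the rule keeps the state of $o$ on
the first and changes it on the second.  This is a contradiction.

\step{3}{With $p=q^{-4}$, the fraction of good elements of $\Omega$ is at
most $(p(\ell+1))^{-1/2}$.}

For $i\in I$, let $\mu_{i}$ be the distribution of a fair choice between
$\alpha_{i}$ and $\beta_{i}$.  The uniform distribution on $\ZZ_{q}^{4}$
gives each point mass $p$, so it can be written as
$p\mu_{i}+(1-p)\mu_{i}'$ with a probability distribution $\mu_{i}'$.  We can
therefore generate a uniformly distributed $\xi\in\Omega$ as follows.  Declare
each $i\in I$ \df{special} with probability $p$, independently.  Draw $v_{i}$
from $\mu_{i}'$ for the other $i\in I$, and uniformly for $i\notin I$.
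Finally, toss a fair coin for each special $i$, and let $v_{i}$ be
$\beta_{i}$ on heads and $\alpha_{i}$ on tails.

Condition on everything except the coins, and let $n$ be the number of
special indices.  Consider the sets of heads that make $\xi$ good.  By
Step 2, none of them properly contains another.  By Sperner's theorem, the
conditional probability that $\xi$ is good is at most $(n+1)^{-1/2}$.  The
variable $n$ is binomial with parameters $\ell,p$, so
\[
 \mathbf{E}\,\frac1{n+1}=\frac{1-(1-p)^{\ell+1}}{p(\ell+1)}
 \le\frac1{p(\ell+1)}.
\]
Step 3 follows by the concavity of the square root.

\medskip
By the choice of $h_{1},h_{2},h_{3}$ we now have
$Q^{-3}\le(p(\ell+1))^{-1/2}$.  Hence
\[
 \Delta/3<\ell+1\le q^{4}Q^{6}<3^{6}q^{16},
\]
contrary to the assumption on $\Delta$.
\end{proof}

\section{Few states imply a slow simulation}

In a commutative host, a tilted cut through space-time carries nearly all the
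information needed to continue the computation.  We compare the capacity of
such a cut with the amount of guest information that crosses it.  Two known
ideas lie behind this.  One is Milnor's directional entropy~\cite{Mil}.  The
other is the observation that the throughput of a self-timed pipeline is
limited by its empty stages; see Greenstreet and Steiglitz~\cite{GS}.  Here
the host may encode its data in any way, so we count information instead of
empty stages.

Let $\eta$ be a synchronous trajectory of a commutative automaton on
$\ZZ^{d}$ with neighborhoods $x+N$.  Let $T$ be a nonnegative integer-valued
function on $\ZZ^{d}$ whose values at neighbors differ by at most 1.  The
\df{record} at $x$ consists of the state $\eta(x,T(x))$ and one bit, which
tells whether $x$ is free in $\eta(\cdot,T(x))$.

\begin{lemma}\label{l.cut}
Given the automaton and $T$, for $t\ge T(x)$ the state $\eta(x,t)$ is
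determined by the records at the sites $z$ with $T(z)+|z-x|\le t+1$.
\end{lemma}

\begin{proof}
We use induction on $t$.  If $t=T(x)$, the state is in the record at $x$.
Let $t>T(x)$.  Each $y\in N(x)$ has $T(y)\le t$; put $t_{y}=\max(t-1,T(y))$.
The allowed records determine $\eta(y,t_{y})$: by induction if $t_{y}=t-1$,
and from the record at $y$ if $t_{y}=T(y)=t$.

If $t>T(x)+1$ then all $t_{y}$ equal $t-1$, and the rule gives $\eta(x,t)$.
If $t=T(x)+1$, the bit at $x$ tells whether $x$ is free in $\eta(\cdot,t-1)$.
If it is not free, then $\eta(x,t)=\eta(x,t-1)$.  If it is free, then
by~\eqref{e.comm} the rule applied to $(\eta(y,t_{y}):y\in N(x))$ gives
$\eta(x,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lower}]
Fix $0<\sigma<1$, and put
\[
 T(y)=\lfloor\sigma\max(y_{1},0)\rfloor,\qquad s=\sigma m/k.
\]
Let $P_{n}$ be the set of pairs $(x,t)$ with $x\in\{0,\dots,n-1\}^{d}$ and
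\[
 \lceil sx_{1}\rceil+\rho\le t\le\lceil s(x_{1}+1)\rceil+\rho.
\]
Let $M_{n}$ be the number of patterns $(f_{1}^{t}(\xi)(x):(x,t)\in P_{n})$
that arise as $\xi$ varies.

\step{1}{We have $M_{n}\ge q^{(1+s)n^{d}}$.}

The guest acts separately on each line parallel to $e_{1}$.  The set $P_{n}$
involves $n^{d-1}$ such lines; fix one.  On its pairs $(x,t)\in P_{n}$, the
sum $x_{1}+t$ takes each integer value from $\rho$ to
$n-1+\lceil sn\rceil+\rho$ exactly once.  The value $f_{1}^{t}(\xi)(x)$
depends only on the initial values on this line at positions up to $x_{1}+t$.
By permutivity, it is a bijective function of the last of these when the
others are fixed.  Choosing the initial values from left to right, we can
thus prescribe all $n+\lceil sn\rceil$ values arbitrarily.

\step{2}{We have $M_{n}\le(2Q)^{(mn+c')^{d}}$, where $c'$ does not depend on
$n$.}

Let $(x,t)\in P_{n}$ and $|y-mx|\le\rho$.  Since $\sigma m=ks$, we have
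\[
 ksx_{1}-\rho-1\le T(y)\le ksx_{1}+\rho.
\]
It follows that $0\le kt-T(y)\le c$, where $c=k(s+1+\rho)+\rho+1$.  By
Lemma~\ref{l.cut}, the state $\eta(y,kt)$ is determined by records at sites
$z$ that satisfy
\[
 |z-y|\le T(y)-T(z)+c+1\le\sigma|z-y|+c+2,
\]
and hence $|z-y|\le(c+2)/(1-\sigma)$.  So the whole guest pattern on $P_{n}$
is determined by the records in a cube of side at most $mn+c'$.  Each record
has at most $2Q$ values.

\medskip
Comparing the two steps and letting $n\to\infty$, we get
$(2Q)^{m^{d}}\ge q^{1+\sigma m/k}$.  Now let $\sigma\to1$.
\end{proof}

\begin{remarks}\
\begin{enumerate}
\item If every site changes in every step of the trajectories used by the
simulation, then the bit in the record is not needed, and $2Q$ can be
replaced by $Q$.

\item For $d=1$ the bound reads $2Q\ge q^{1/m+1/k}$, so space and time enter
symmetrically.

\item For the shift, the exponent $1+1/k$ is exact.  Let $q=r^{k}$, and write
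guest states with $k$ digits.  Add a field $\Prev$ holding one digit, and a
counter $\Age$ modulo $3k$.  A site waits unless each neighbor's $\Age$
equals its own or exceeds it by 1.  Otherwise, with $j=\Age\bmod k$, it moves
its digit $j$ to $\Prev$, replaces it with digit $j$ of its neighbor in
direction $e_{1}$ (or with that neighbor's $\Prev$, if the neighbor is
ahead), and increments $\Age$.  Two free neighbors have equal $\Age$, and
updating one does not alter what the other reads.  So this is a commutative
host with slowdown $k$ and $3k\,q^{1+1/k}$ states.
\end{enumerate}
\end{remarks}

\section{A commutative simulation that works in place}

The marching soldiers keep the previous state because a neighbor may still
need it.  No such copy is needed of a field that is never read by a neighbor
in a step in which it is being written.

Call a cellular automaton a \df{program} if its state consists of a
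\df{control} field $\Ctl$, with values in a set $K$, and some \df{memory}
fields, and if each $c\in K$ has a set $W(c)$ of memory fields such that:
\begin{enumerate}
\item[(P1)] a step changes at $x$ only $\Ctl$ and the fields in $W(\Ctl(x))$;
\item[(P2)] given the control values on $N(x)$, the new state of $x$ does not
depend on the fields $W(\Ctl(y))$ of any neighbor $y$.
\end{enumerate}
We can always enforce (P2) by reading the forbidden fields as 0.  So when
describing a program, it is enough to check that the intended computation
never reads them.

\begin{lemma}\label{l.prog}
Let a program have $M$ memory states and $\kappa$ control states.  Then there
is a commutative cellular automaton with $3\kappa^{2}M$ states, obtained by
adding two fields, with the following property.  When the new fields start at
fixed constants, its synchronous trajectories reproduce those of the program,
and change every site in every step.
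\end{lemma}

\begin{proof}
Add the fields $\Prev\in K$ and $\Age\in\ZZ_{3}$.  A site $x$ is
\df{blocked}, and keeps its state, if some neighbor $y$ has
$\Age(y)=\Age(x)-1$.  Otherwise $x$ applies the rule of the program, using
$\Prev(y)$ in place of $\Ctl(y)$ for the neighbors with $\Age(y)=\Age(x)+1$.
It also puts its old $\Ctl$ into $\Prev$ and increments $\Age$.  If all ages
start equal, they stay equal under synchronous updating, and the program is
reproduced.

The free sites are exactly those that are not blocked.  To
check~\eqref{e.comm}, let $x$ be free in an arbitrary configuration, and
update some other sites.  A neighbor $y$ that changes was free, so it had the
same $\Age$ as $x$.  It is now one ahead, so it does not block $x$, and $x$
finds the old control value $c$ of $y$ in $\Prev(y)$.  By (P1), the memory of
$y$ has changed only in the fields $W(c)$.  By (P2), these do not affect the
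new state of $x$.
\end{proof}

It remains to compute a guest step by a program with little memory.  Sweeping
along a line and overwriting the values that are no longer needed is a
familiar method; see Kari, Salo and Worsch~\cite{KSW}.  Our difficulty is
that no site has room for a second guest value.  We obtain a few spare
registers by spreading their digits over a whole segment of sites.

\begin{proof}[Proof of Theorem~\ref{t.upper}]
Identify $\St_{1}$ with $\{0,\dots,q-1\}$, with arithmetic modulo $q$.  Fix
$L\ge5$, and let $r=\lceil q^{1/L}\rceil$, so that $r^{L}\ge q$.  The memory
fields are
\[
 \Data\in\St_{1},\qquad B_{0},\dots,B_{4}\in\{0,\dots,r-1\}.
\]
Partition $\ZZ^{d}$ into the \df{segments}
$\{jL,\dots,jL+L-1\}\times\{z\}$, where $j\in\ZZ$ and $z\in\ZZ^{d-1}$.  Number
the sites of each segment $0,\dots,L-1$.  The \df{color} of a segment is
$z\bmod2$, so there are $2^{d-1}$ colors.

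\step{1}{The control.}

Each segment has one \df{head}, a finite automaton that starts at site 0.
The control field of a site holds the color of its segment, its number if
this is at most 4, a flag telling whether it is the last site, and the state
of the head if the head is there.  The movements of the heads will depend
neither on the memory nor on the color.  Thus all heads are always at sites
with the same number.

A head may write only in the memory of its own site, in one of two ways.  An
\df{ordinary} instruction reads only this memory and the $\Data$ of the two
neighbors in the directions $\pm e_{1}$.  These neighbors carry no head.  The
instruction $\op{eval}$ replaces $\Data$ with the result of the guest rule on
the $\Data$ fields of the neighborhood.  It will be executed by the heads of
one color at a time, while the other heads do not write.  Heads at
neighboring sites have different colors.  So let $W(c)$ be the whole memory
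if $c$ contains a head about to write, and empty otherwise.  Then no
forbidden field is ever read.

\step{2}{Subroutines.}

The values $u,v$ of $\Data$ at two consecutive sites are \df{swapped} by the
ordinary instructions $u:=u+v$, $v:=u-v$, $u:=u-v$.  By repeated swaps a head
can \df{carry} a value along its segment.  Carrying it back restores the
displaced values.

For $0<|i-j|\le3$, the routine $\op{copy}(i,j)$ carries the value of site $i$
next to site $j$, copies it into the $\Data$ of site $j$, and carries it
back.  It takes $O(1)$ steps.

For $i\le3$ and a digit field $B$, the routine $\op{store}(i,B)$ carries the
value of site $i$ to site 0, and from there to site $L-1$.  At each of the
sites $0,\dots,L-1$ on the second part of this trip, with $v$ the value being
carried, it executes
\[
 B:=v\bmod r,\qquad v:=\lfloor v/r\rfloor.
\]
At the end $v=0$.  The head then retraces its route, executing $v:=rv+B$ at
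the sites $L-1,\dots,0$, and carries the result from site 0 to site $i$.  All
$\Data$ fields are now restored, and the $B$ fields of the segment hold the
digits of the value of site $i$.

The routine $\op{load}(B,i)$ is the same, except that on the outward trip it
leaves $B$ alone and sets $v:=0$.  Its net effect is to replace the $\Data$
of site $i$ with the number stored in the $B$ fields.  Both routines take
$O(L)$ steps.

\step{3}{One guest step.}

Let $a_{i}$ be the current guest value at site $i$ of a segment, and $b_{i}$
its next value.  Below, ``for each color'' means that the colors take turns:
the segments of one color perform the listed routines, while the other heads
make the same movements without writing.  We write $\op{eval}(i)$ for
$\op{eval}$ at site $i$.

\emph{First phase.}  For $i=0,1,2,3$, and for each color, do
\[
 \op{store}(i,B_{4}),\quad\op{eval}(i),\quad
 \op{store}(i,B_{i}),\quad\op{load}(B_{4},i).
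\]
Each such turn restores all $\Data$ fields, so every evaluation sees the old
values.  After this phase the fields $B_{i}$ hold $b_{i}$, for $i\le3$.

\emph{Second phase.}  For $i=4,\dots,L-1$, and for each color, do
\[
 \op{copy}(i,i-2),\quad\op{eval}(i),\quad
 \op{copy}(i,i-3),\quad\op{copy}(i-2,i).
\]
We claim that when stage $i$ begins, in every segment the sites $0$ and
$i-1,\dots,L-1$ hold their old values, and the sites $1,\dots,i-4$ hold
$b_{4},\dots,b_{i-1}$.  This is true for $i=4$.  A turn of stage $i$ has a net
effect only on the sites $i-3$ and $i-2$, neither of which is site 0.  The
evaluations of this stage read only sites numbered $i-1$, $i$ and $i+1$
modulo $L$, so they see old values.  Hence site $i-3$ receives $b_{i}$, and
the claim is preserved.  At the end, the sites $1,\dots,L-4$ hold
$b_{4},\dots,b_{L-1}$.

\emph{Third phase.}  For $i=L-1,\dots,4$, in this order, do
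$\op{copy}(i-3,i)$.  Then do $\op{load}(B_{i},i)$ for $i=0,1,2,3$.  Now every
site $i$ holds $b_{i}$.  The head returns to site 0 and to its initial state.
The digit fields need no cleaning, since each is stored into before it is
loaded from.

\step{4}{Counting.}

Every loop has bounded length or ends at a site marked in the control field.
So the number $\kappa$ of control states depends only on $d$.  A guest step
takes a fixed number of steps, at most $C_{1}L$, where $C_{1}$ depends only
on $d$.  Since $r\le2q^{1/L}$, Lemma~\ref{l.prog} gives a commutative host
with
\[
 Q=3\kappa^{2}qr^{5}\le96\kappa^{2}q^{1+5/L}.
\]
The decoding is the projection to $\Data$, and the initial contents of the
other fields are periodic.  If $k\ge5C_{1}$, take
$L=\lfloor k/C_{1}\rfloor$; then $5/L\le10C_{1}/k$.  If $k<5C_{1}$, use
Example~\ref{x.march}.  In both cases the theorem holds with
$C=\max(96\kappa^{2},10C_{1})$.
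\end{proof}

\begin{remark}
In~\cite{Gacs} the auxiliary field starts at 0 everywhere, and rules are
allowed to vary from site to site.  Theorem~\ref{t.upper} can be put in this
form: at each site $x$, rename the elements of $R$ so that $\gamma(x)$ becomes
0.  The rule is then periodic in space.
\end{remark}

\section{Uniform simulations}

A uniform host keeps a constant configuration constant, so there it must count
the steps of the slowdown within a single site.

\begin{proof}[Proof of Theorem~\ref{t.unif}(a)]
On the states $0,\dots,q-1$, take the permutive guest given by
\[
 g(a,b)=\bigl(b-a+\min(a+1,q-1)\bigr)\bmod q.
\]
Started from all zeros, it has the constant value $\min(t,q-1)$ at time $t$.
Consider a uniform simulation with slowdown $k$.  The corresponding host
configuration at time $u$ is constant, with some value $s_{u}$, and $s_{u+1}$
is a function of $s_{u}$.

Let $w=k(q-2)$.  Suppose that $s_{u}=s_{u+p}$ with $0\le u<u+p\le w$.  Then
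the sequence has period $p$ from $u$ on, so $s_{w}=s_{w+kp}$.  This is
impossible, since the first state decodes to $q-2$ and the second to $q-1$.
Hence $Q>k(q-2)$, which proves the bound if $k\ge\ln q/\ln\ln q$.  For smaller
$k$ we have $q^{1/k}>\ln q$, and Theorem~\ref{t.lower} gives
$Q\ge\frac12q\ln q$.  This is enough once $\ln\ln q\ge2$.
\end{proof}

For the upper bound, we break symmetry using the guest values themselves, by
the coloring step of Cole and Vishkin~\cite{CV} in the form used by Goldberg,
Plotkin and Shannon~\cite{GPS}.  This fails between neighbors with equal
values, but such neighbors do not need to keep their values for each other.

\begin{proof}[Proof of Theorem~\ref{t.unif}(b)]
We describe a program.  Let $r=\lceil q^{1/\nu}\rceil$, so that a guest value
has $\nu$ digits in base $r$.  The memory consists of $\Data\in\St_{1}$ and a
field $\Buf$ with room for $\nu-1$ digits.  The control holds a step counter,
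a color, and a bit marking the \df{leaders}.  Call two neighbors \df{linked}
if their $\Data$ differ at the start of the current guest step.  A guest step
runs as follows.
\begin{enumerate}
\item Each site $x$ computes its color, which has one entry for each
$e\in N\setminus\{0\}$.  The entry is ``equal'' if $x$ and $x+e$ are not
linked.  Otherwise it consists of the first binary position at which their
$\Data$ differ, and the bit of $x$ at this position.  There are at most
$\chi=(2\lceil\log_{2}q\rceil+1)^{\nu-1}$ colors.  If $x$ and $x+e$ are
linked then their $e$-entries differ, since otherwise they would have the
same bit at the position recorded by $x$.

\item In $\chi$ steps, one for each color, the sites of that color become
leaders unless they are linked to a leader.  Afterwards no two leaders are
linked, and each non-leader is linked to a leader.

\item Each non-leader writes the last digit of its next guest value into
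$\Buf$.

\item Each leader copies these digits from its linked neighbors, of which
there are at most $\nu-1$, into its own $\Buf$.  It uses one position for
each direction.

\item Each non-leader writes the other $\nu-1$ digits of its next guest value
into $\Buf$.

\item Each leader replaces its $\Data$ with its next guest value.  For this
it reads only its linked neighbors: the old value of any other neighbor
equals its own.

\item Each non-leader assembles its next guest value in $\Data$, from its own
$\Buf$ and that of its first linked leader in a fixed order of the
directions.  All sites reset their control.
\end{enumerate}
Stages (1) and (2) write no memory.  Stages (3) and (5) write $\Buf$ and read
the $\Data$ of neighbors, while stage (7) does the opposite.  In stages (4)
and (6) only leaders write, and the neighbors whose memory they read are
non-leaders.  So (P1) and (P2) hold.

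All fields other than $\Data$ start at constants, and the slowdown is
$\chi+6$.  There are at most $2\chi(\chi+6)$ control states.
Lemma~\ref{l.prog} gives a uniform simulation by a commutative host with
\[
 Q=O(\chi^{4}qr^{\nu-1})=O\bigl(q^{2-1/\nu}(\log q)^{4\nu}\bigr).\qedhere
\]
\end{proof}

\end{document}
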